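# Sketching Implies Privacy: The John Ellipsoid and Every Other Monotone Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private (DP) algorithm cannot respect every constraint of a polytope, so private geometric algorithms discard a few constraints and approximate the rest. We bound the number of discarded records for all monotone problems at once. Suppose a problem has a non-private $B$-bit sketch that answers each query in a set $Q$ within a factor $\alpha$. We show that an $\varepsilon$-DP algorithm then answers all the queries, within the same factor and with no additive error, after discarding $B\cdot\mathrm{polylog}|Q|/\varepsilon$ records. For systems of constraints the bound is $O(B\log|Q|/\varepsilon)$, which is optimal, and conversely every private algorithm yields a short sketch. (These bounds suppress the dependence on the answers' precision and on the failure probability.)

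The main tool is a mechanism that takes an arbitrary vector-valued function and privately approximates a convex combination of its values on large subsets of the input. It also computes the John ellipsoid under pure DP with no goodness assumption, discarding an optimal $\tilde\Theta(d^2/\varepsilon)$ constraints. Our mechanisms do not run in polynomial time.

## 1 Introduction

Vectors $P=(x_1,\dots,x_n)$ in $\mathbb R^d$ define the symmetric polytope $K_P=\{u:|\langle x_i,u\rangle|\le1\ \forall i\}$. Its John ellipsoid $E^*$ is the inscribed ellipsoid of largest volume, and it satisfies $K_P\subseteq\sqrt d\,E^*$ (John, 1948). One additional constraint can flatten both bodies. A private algorithm must therefore settle for a *trimmed* guarantee. Its output has to lie inside the polytope $K_S$ of some large subset $S$ of the constraints, while a dilation of it contains $K_P$.

Mahpud, Sheffet and Omer (2026) gave the first such algorithm for the standard neighboring relation. Their analysis needs a *goodness* assumption: in every direction, almost all of the $x_i$ must have a large projection. They point out that trimmed guarantees recur throughout private geometry. They ask whether goodness can be weakened, and which other problems their approach reaches.

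Behind these questions lies a general one: *which problems can be solved privately by discarding a few records, and how many must be discarded?* We answer it in terms of a non-private quantity.

**Definition 1.1.** A *problem* assigns to each dataset $P$ a function $f_P:Q\to[0,\infty)$ on a finite set of queries. It is *monotone* if deleting records never increases any value. It is a *constraint system* if $f_P(q)=\max_{x\in P}g_x(q)$ for some functions $g_x\ge0$.

A *$B$-bit $\alpha$-sketch* consists of an encoder and a decoder that share a random seed from a finite set. The encoder maps $P$ to $B\ge1$ bits. Given these bits and a query $q$, the decoder returns an estimate from a finite set $V$. For each fixed $P$ and $q$, the estimate lies in $[f_P(q),\alpha f_P(q)]$ with probability at least $0.9$.

The norm $\max_i|\langle x_i,u\rangle|$ of $K_P$ is a constraint system. Inverse distances and flow values in a graph are monotone. None of them has small sensitivity.

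**Our contribution.** Write $f_S$ for the answers on the records indexed by $S\subseteq[n]$.

**Theorem 1.2.** *Suppose a monotone problem has a $B$-bit $\alpha$-sketch, and let $\Lambda=\log(2|Q||V|/\beta)$. There is an $\varepsilon$-DP algorithm whose output $\hat f$ has the following property with probability at least $1-\beta$. For some $S\subseteq[n]$,*
$$f_S(q)\le\hat f(q)\le\alpha f_P(q)\qquad\text{for all }q\in Q .$$
*The number $n-|S|$ of discarded records is $O(B\Lambda/\varepsilon)$ for constraint systems, and $O(B\Lambda\log(2|Q|)/\varepsilon)$ in general.*

The sketch need not be linear, mergeable or stable, and $\alpha$ may be large. The bound for constraint systems cannot be improved in general. Moreover, for *every* constraint system, a private algorithm that discards $k$ records yields a sketch with $O((1+\varepsilon k)\log n)$ bits (Theorem 4.3). So for constraint systems, sketch size and trimming determine each other up to logarithmic factors. The proof of Theorem 1.2 has two steps.

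*The first step* is a mechanism that assumes nothing about the function it evaluates. Call a compact convex set $\mathcal Y\subseteq\mathbb R^Q$ *$B$-regular* if it carries a lower semicontinuous function $\psi:\mathcal Y\to[0,B]$ that is $1$-strongly convex with respect to $\|\cdot\|_\infty$.

**Theorem 1.3.** *Let $F$ be any function from datasets to a $B$-regular set $\mathcal Y$, and let $\eta>0$. There is an $\varepsilon$-DP algorithm whose output, with probability at least $1-\beta$, is within $\ell_\infty$-distance $\eta$ of*
$$\mathrm{conv}\{F(P_S):|S|\ge n-k\},\qquad k=O\!\left(\Big(1+\frac B{\eta^2}\Big)\frac{\log(2|Q|/\beta)}{\varepsilon}\right).$$

The convex hull is needed, since $F$ could simply return one of the records. The bound on $k$ is optimal in $B$, $|Q|$, $\eta$ and $\varepsilon$ simultaneously.

*The second step* lets $F$ record the distribution of the sketch's estimates. Every point of the convex hull then describes a mixture of sketches of subsets of $P$. A quantile of this mixture gives $\hat f$.

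Taking $F$ to be John's matrix instead removes the goodness assumption. Below, $\mathbb B$ is the Euclidean unit ball.

**Theorem 1.4.** *Suppose $\|x_i\|\le1$ and $K_P\subseteq r^{-1}\mathbb B$. There is an $\varepsilon$-DP algorithm that, with high probability, outputs an ellipsoid $E$ with*
$$E\subseteq K_S,\qquad K_P\subseteq\sqrt{(1+2\gamma)d}\,E,\qquad \mathrm{vol}(E)\ge(1+2\gamma)^{-d/2}\,\mathrm{vol}(E^*),$$
*where $n-|S|=\tilde O\big(d^2\log^2(2/r)/(\varepsilon\gamma^4)\big)$. Every $\varepsilon$-DP algorithm must discard $\Omega(d^2/\varepsilon)$ constraints.*

The bound on $K_P$ is implied by goodness, and it enters only through a logarithm. On good inputs, the algorithm of Mahpud et al. is efficient and discards about $d^{3/2}$ constraints, under the weaker notion of concentrated DP. Theorem 1.4 does not supersede it in that setting.

**Extensions.** Theorem 1.2 also applies where no ellipsoid is accurate enough. It privately approximates $K_P$ within a factor $O(\sqrt{d/p})$ after discarding $\tilde O(d^{p+1}/\varepsilon)$ constraints. In fixed dimension it achieves the factor $1+\gamma$ with an optimal $\tilde\Theta(\gamma^{-(d-1)/2}/\varepsilon)$ discarded constraints. It also gives private distance oracles with purely multiplicative stretch. See Section 6.

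**Related Work.** Trimmed guarantees have mostly been obtained one problem at a time. Examples include enclosing balls (Nissim et al., 2016; Mahpud and Sheffet, 2022), low-dimensional convex hulls (Gao and Sheffet, 2021), and linear spans and linear programs (Kaplan et al., 2025; Ene et al., 2025; Moran and Yan, 2026).

The closest general results concern a single real number. The shifted inverse mechanism of Fang et al. (2022) gives the guarantee of Theorem 1.2 for one query. Linder et al. (2025) extend it to arbitrary real-valued functions, which is essentially the one-dimensional case of Theorem 1.3. Applying either result coordinate by coordinate costs a polynomial in $|Q|$. Afzali et al. (2026) evaluate vector-valued functions, with error governed by how much deletions change the value. Our applications need a guarantee that remains meaningful when this change is arbitrarily large. To our knowledge, Theorems 1.2 and 1.3 are the first such guarantees with logarithmic dependence on $|Q|$.

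Small summaries have long been used to release linear queries, with an additive error term (Blum et al., 2013; Blocki et al., 2012). Such a term is also present in relative-error release (Ghazi et al., 2025). Pure private learning is characterized by probabilistic representations and by one-way communication (Beimel et al., 2013; Feldman and Xiao, 2015), and our converse follows that pattern.

Our mechanism borrows several ideas. Maximizing over large subsets to force monotonicity is due to Linder et al. (2025). Minimizing over deletions to force low sensitivity goes back to Chen and Zhou (2013). Kothari et al. (2022) use strong convexity to stabilize a choice of subset. The descent potential is that of private multiplicative weights (Hardt and Rothblum, 2010). Charging each bad output to a much likelier one also appears in Moran and Yan (2026). The new step is to sample a stationary point of the descent in a single draw, so that its iterations incur no composition cost.

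## 2 Preliminaries

**Differential privacy.** A dataset is a tuple of records, and $P_S$ is the sub-tuple indexed by $S$. The input size $n$ is public. Two inputs are neighbors if they differ in one position. An algorithm is $\varepsilon$-DP if the probability of every event changes by a factor of at most $e^\varepsilon$ between neighbors (Dwork et al., 2006). Privacy parameters add under adaptive composition, and replacing $t$ records changes probabilities by a factor of at most $e^{\varepsilon t}$. Throughout, $\varepsilon,\gamma,r\le1$ and $\beta\le1/2$.

**Strong convexity.** Let $\mathcal Y$ be $B$-regular and let $C\subseteq\mathcal Y$ be nonempty, closed and convex. Define
$$h_C(\theta)=\max_{c\in C}\,\{\langle\theta,c\rangle-\psi(c)\},$$
and let $c_C(\theta)$ be the unique maximizer. By strong convexity, every $c\in C$ satisfies $\langle\theta,c\rangle-\psi(c)\le h_C(\theta)-\frac12\|c-c_C(\theta)\|_\infty^2$. Adding $\langle v,c\rangle$ and maximizing over $c$ gives
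$$h_C(\theta+v)\le h_C(\theta)+\langle v,c_C(\theta)\rangle+\tfrac12\|v\|_1^2. \tag{1}$$

**John's matrix.** For weights $\mu\ge0$, write $\Sigma(\mu)=\sum_i\mu_ix_ix_i^\top$. We use John's theorem in the following form (John, 1948; Kiefer and Wolfowitz, 1960).

**Fact 2.1.** *For any finite family of vectors $x_i\in\mathbb R^d$ there are weights $\mu\ge0$ of total mass at most $d$ such that $x_ix_i^\top\preceq\Sigma(\mu)$ for all $i$.*

We call $\Sigma(\mu)$ John's matrix of the family. It satisfies $\max_i\langle x_i,u\rangle^2\le u^\top\Sigma(\mu)u\le d\max_i\langle x_i,u\rangle^2$.

## 3 A Private Mechanism for the Convex Hull of Any Function

We prove Theorem 1.3 with explicit constants.

**Theorem 3.1.** *Let $\mathcal Y\subseteq\mathbb R^Q$ be $B$-regular and let $F$ be any function into $\mathcal Y$. Put $m=|Q|$ and*
$$\lambda=\frac4{\eta^2}\ln\frac{16m^2}\beta,\qquad k=\left\lceil\frac{4\lambda B+2\ln(4/\beta)}\varepsilon\right\rceil .$$
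*Algorithm 1 is $\varepsilon$-DP and outputs a point $\hat y\in\mathcal Y$. With probability at least $1-\beta$, there is a distribution $\sigma$ on sets $S\subseteq[n]$ of size at least $n-k$ such that*
$$\big\|\hat y-\mathbb E_{S\sim\sigma}F(P_S)\big\|_\infty\le\eta .$$

**The algorithm.** For $T\subseteq[n]$, let
$$C_T=\mathrm{conv}\{F(P_S):S\subseteq T,\ |S|\ge n-k\}.$$
For $\theta\in\mathbb R^Q$, define the energy
$$H_T(\theta)=\begin{cases}2B+h_{\mathcal Y}(\theta)+h_{C_T}(-\theta)&\text{if }|T|\ge n-k,\\0&\text{otherwise.}\end{cases}$$
In the first case the gradient of $H_T$ is $c_{\mathcal Y}(\theta)-c_{C_T}(-\theta)$. The first term does not depend on the data, and the second lies in the target convex hull. So at a nearly stationary $\theta$, the first term is a valid output.

The energy may be very sensitive, so we let records be deleted at a price $a=\varepsilon/(2\lambda)$ each:
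$$G_P(\theta)=\min_{T\subseteq[n]}\big\{H_T(\theta)+a(n-|T|)\big\}.$$

> **Algorithm 1: Private Convex Hull**
> 1. Sample $z\in\mathbb Z^Q$ with probability proportional to $W(z)=(4m)^{-\|z\|_1}\exp\big(-\lambda G_P(\eta z/2)\big)$.
> 2. Return $\hat y=c_{\mathcal Y}(\eta z/2)$.

There are at most $(2m)^j$ lattice points with $\|z\|_1=j$, so
$$\sum_z(4m)^{-\|z\|_1}\le2. \tag{2}$$
Since $G_P\ge0$ by the next lemma, the distribution is well defined.

**Lemma 3.2.** *For all $T$ and $\theta$ we have $H_T(\theta)\ge0$ and $H_T(0)\le2B$. If $T'\subseteq T$, then $H_{T'}(\theta)\le H_T(\theta)$.*

*Proof.* If $|T|\ge n-k$, use the same point $c\in C_T$ in both maxima. This gives $H_T(\theta)\ge2B-2\psi(c)\ge0$. The bound at $\theta=0$ holds because $\psi\ge0$. Monotonicity follows from $C_{T'}\subseteq C_T$, or from nonnegativity when $|T'|<n-k$. ∎

**Privacy.** Let $P$ and $P'$ differ in position $i$, and let $T$ attain $G_P(\theta)$. The energy of $T\setminus\{i\}$ is the same for both inputs, and it is at most $H_T(\theta)$ by Lemma 3.2. Hence $G_{P'}(\theta)\le G_P(\theta)+a$, and the same holds with the roles exchanged.

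Each weight $W(z)$, and so also their sum, changes by a factor of at most $e^{\lambda a}=e^{\varepsilon/2}$. Thus $z$ is $\varepsilon$-DP, as in McSherry and Talwar (2007). The output is a fixed function of $z$.

**Utility analysis.** For each $z$, write $\theta=\eta z/2$ and fix a set $T(z)$ attaining $G_P(\theta)$. Call $z$ *high* if $G_P(\theta)\ge ak$. If $z$ is not high, then $H_{T(z)}\ge0$ forces $n-|T(z)|<k$. In that case the point
$$c(z)=c_{C_{T(z)}}(-\theta)$$
exists and belongs to $C_{[n]}$. Call $z$ *steep* if it is not high and $\|c_{\mathcal Y}(\theta)-c(z)\|_\infty>\eta$.

If $z$ is neither high nor steep, the conclusion of Theorem 3.1 holds. The following lemma therefore completes the proof.

**Lemma 3.3.** *The sampled point is high with probability at most $\beta/2$, and steep with probability at most $\beta/2$.*

*Proof.* Since $G_P(0)\le H_{[n]}(0)\le2B$, the total weight is at least $e^{-2\lambda B}$. By (2), the high points have total weight at most $2e^{-\lambda ak}=2e^{-\varepsilon k/2}$. Their probability is at most $2e^{2\lambda B-\varepsilon k/2}\le\beta/2$.

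Now let $z$ be steep. Put $T=T(z)$ and $g=c_{\mathcal Y}(\theta)-c(z)$, and choose $q$ with $|g_q|>\eta$. Let $z'=z-\mathrm{sign}(g_q)e_q$ and $v=\eta(z'-z)/2$. Applying (1) to both terms of $H_T$ gives
$$H_T(\theta+v)\le H_T(\theta)+\langle v,g\rangle+\|v\|_1^2\le H_T(\theta)-\frac{\eta^2}4 .$$
The same set $T$ is available in the minimum at $\theta+v$, so $G_P(\theta+v)\le G_P(\theta)-\eta^2/4$. Also $\|z'\|_1\le\|z\|_1+1$. Therefore
$$W(z)\le4m\,e^{-\lambda\eta^2/4}\,W(z').$$
Each $z'$ has only $2m$ lattice neighbors. Summing over all steep $z$ bounds their probability by $8m^2e^{-\lambda\eta^2/4}=\beta/2$. ∎

## 4 From Sketches to Private Algorithms, and Back

**Theorem 4.1.** *Under the assumptions of Theorem 1.2, Algorithm 2 is $\varepsilon$-DP. With probability at least $1-\beta$, there is a distribution $\sigma$ on sets of size at least $n-k_0$, where $k_0=O(B\Lambda/\varepsilon)$, such that for every $q$,*
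$$\hat f(q)\le\alpha f_P(q)\qquad\text{and}\qquad\Pr_{S\sim\sigma}\big[f_S(q)>\hat f(q)\big]\le\tfrac13 .$$

**The algorithm.** For $(q,v)\in Q\times V$, let $F(P)_{q,v}$ be the probability that the sketch of $P$ gives an estimate of at least $v$ for $q$.

**Lemma 4.2.** *All the vectors $F(P)$ lie in one $B$-regular set $\mathcal Y\subseteq\mathbb R^{Q\times V}$.*

*Proof.* Let $\Delta$ be the set of joint distributions of a seed and a $B$-bit message in which the seed has its prescribed law. Let $\pi\in\Delta$ be the one with an independent uniform message. For $\mu\in\Delta$, let $(\mathcal L\mu)_{q,v}$ be the probability under $\mu$ that the decoder's estimate for $q$ is at least $v$. Define
$$\mathcal Y=\mathcal L(\Delta),\qquad\psi(y)=\min\{D_{\mathrm{KL}}(\mu\|\pi):\mu\in\Delta,\ \mathcal L\mu=y\}.$$
Then $F(P)\in\mathcal Y$ and $0\le\psi\le B\ln2$. Compactness of $\Delta$ gives lower semicontinuity.

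By Pinsker's inequality, $D_{\mathrm{KL}}(\cdot\|\pi)$ is $1$-strongly convex with respect to $\ell_1$. The map $\mathcal L$ is linear and satisfies $\|\mathcal L\mu-\mathcal L\mu'\|_\infty\le\|\mu-\mu'\|_1$. Mixing the minimizers for two points of $\mathcal Y$ shows that $\psi$ is $1$-strongly convex with respect to $\ell_\infty$. ∎

> **Algorithm 2: Private Release from a Sketch**
> 1. Run Algorithm 1 on $F$ with $\eta=0.1$ to obtain $\hat y$.
> 2. Return $\hat f(q)=\max\{v\in V:\hat y_{q,v}>0.2\}$ for each $q$.

The maximum exists because every $y\in\mathcal Y$ has $y_{q,\min V}=1$.

**Analysis.** Privacy follows from Theorem 3.1. Suppose Algorithm 1 succeeds, and let $\sigma$ be the distribution it provides.

If $v>\alpha f_P(q)$, monotonicity gives $v>\alpha f_S(q)$ for every $S$. Then $F(P_S)_{q,v}\le0.1$ for every $S$, so $\hat y_{q,v}\le0.2$. This proves $\hat f(q)\le\alpha f_P(q)$.

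If $\hat f(q)=\max V$, then $f_S(q)\le\hat f(q)$ for all $S$, because the sketch must be able to return an estimate of at least $f_S(q)$. Otherwise let $v$ be the next element of $V$ after $\hat f(q)$. Then $\hat y_{q,v}\le0.2$, so $\mathbb E_\sigma F(P_S)_{q,v}\le0.3$. Whenever $f_S(q)>\hat f(q)$, we have $F(P_S)_{q,v}\ge0.9$. That event therefore has probability at most $1/3$, which proves Theorem 4.1. ∎

*Proof of Theorem 1.2.* For a general monotone problem, draw $s=\lfloor\log_3|Q|\rfloor+1$ independent sets from $\sigma$ and let $S$ be their intersection. By monotonicity, each query has $f_S(q)>\hat f(q)$ with probability at most $3^{-s}<1/|Q|$. So some outcome works for all queries, and it discards at most $sk_0$ records.

For a constraint system, take $S=\{i:g_{x_i}\le\hat f\}$, so that $f_S\le\hat f$. If $i\notin S$, then $g_{x_i}(q)>\hat f(q)$ for some $q$. Hence a set drawn from $\sigma$ omits $i$ with probability at least $2/3$. Such a set omits at most $k_0$ indices, so $n-|S|\le3k_0/2$. ∎

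**Optimality.** The following statements are proved in Appendix B.

**Theorem 4.3.**

1. *Suppose a constraint system has an $\varepsilon$-DP algorithm with the guarantee of Theorem 1.2 on inputs of size $40k$, with $\beta=1/40$ and at most $k$ discarded records. Then datasets of up to $n\ge2$ records have an $\alpha$-sketch with $O((1+\varepsilon k)\log n)$ bits. With probability $0.9$ this sketch is correct on all queries at once.*
2. *Let $h\ge1$ and $N\ge\max(h,16)$. There is a constraint system with $|Q|=hN$, $|V|=2$ and a $6h$-bit $1$-sketch, for which every $\varepsilon$-DP algorithm must discard $\Omega(h\log|Q|/\varepsilon)$ records.*
3. *For the same $Q$ and any $\eta>0$, there is a function into a $B$-regular set, with $B=5\eta^2h$, for which the guarantee of Theorem 1.3 requires $k=\Omega(B\log|Q|/(\varepsilon\eta^2))$.*

## 5 The John Ellipsoid without a Goodness Assumption

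**Theorem 5.1.** *Suppose $\|x_i\|\le1$ for all $i$, and let $L=\lceil\log_2(2/(\gamma r^2))\rceil$. Algorithm 3 is $\varepsilon$-DP and outputs $\Phi\succ0$. With probability at least $1-\beta$:*

1. *$x_ix_i^\top\preceq\Phi$ for all but $O\big(d(d+\log(L/\beta))L^2/(\varepsilon\gamma^4)\big)$ indices $i$;*
2. *$\Phi\preceq(1+\gamma)\Sigma(\mu)+\gamma r^2I$ for some weights $\mu\ge0$ of total mass at most $d$.*

*If $K_P\subseteq r^{-1}\mathbb B$, then $E=\{u:u^\top\Phi u\le1\}$ has the properties stated in Theorem 1.4.*

**The algorithm.** An average of John's matrices of subsets of $P$ is again of the form $\Sigma(\mu)$. It also nearly dominates $x_ix_i^\top$ whenever $i$ belongs to most of those subsets. This is why a point of the convex hull suffices. We apply Algorithm 1 in the coordinates of the current estimate, so its error shrinks from round to round.

Put $\xi=\gamma/10$ and $c=(1+\xi)/(1-\xi)$. Let
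$$\mathcal Y=\{A:0\preceq A\preceq I/\xi,\ \mathrm{tr}A\le d\}.$$
We represent $A$ by the coordinates $u^\top Au$, where $u$ ranges over a $1/4$-net of the unit sphere with at most $9^d$ points.

> **Algorithm 3: Private John Ellipsoid**
> 1. Set $\Phi_0=I$.
> 2. For $t=0,\dots,L-1$:
>    - For any dataset $D$, let $A_t(D)$ be John's matrix of those vectors $\Phi_t^{-1/2}x$, $x\in D$, that have norm at most $1$. Let $F_t(D)$ be $A_t(D)$ with its eigenvalues capped at $1/\xi$.
>    - Run Algorithm 1 on $F_t$ with parameters $\varepsilon/L$, $\beta/L$ and $\eta=\xi/2$ to obtain $\hat A_t$.
>    - Set $\Phi_{t+1}=c\,\Phi_t^{1/2}(\hat A_t+\xi I)\Phi_t^{1/2}$.
> 3. Return $\Phi_L$.

**Privacy.** Each $F_t$ is determined by earlier outputs, so composition gives $\varepsilon$-DP.

**Utility analysis.** The set $\mathcal Y$ is $O(d/\gamma)$-regular and has $e^{O(d)}$ coordinates. These two factors of $d$ give the bound $d^2$. The full proof is in Appendix A, and the matching lower bound is in Appendix B.

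## 6 Extensions to Finer Approximations and to Graphs

**Corollary 6.1.** *Suppose $d\ge2$, $\|x_i\|\le1$ and $K_P\subseteq r^{-1}\mathbb B$. An $\varepsilon$-DP algorithm can output a symmetric convex body $\hat K$ such that, with probability at least $1-\beta$, $\hat K\subseteq K_S$ and $K_P\subseteq\alpha\hat K$, in each of the following cases.*

1. *For any integer $1\le p\le d$: $\alpha=O(\sqrt{d/p})$ and $n-|S|=O\Big(\frac{dp}\varepsilon\binom{d+p-1}p\log^2\frac d{r\beta}\Big)$.*
2. *For fixed $d$: $\alpha=1+\gamma$ and $n-|S|=O_d\Big(\frac1\varepsilon\big(\gamma^{-(d-1)/2}+\log\frac1r\big)\log\frac1{\gamma r\beta}\Big)$.*

*In the second case, $\Omega_d(\gamma^{-(d-1)/2}/\varepsilon)$ discarded constraints are necessary for small $\gamma$, already when $r=1/(2\sqrt d)$.*

The next problem is not a constraint system. Both the edges and their lengths are private.

**Corollary 6.2.** *Let each record be an edge on $N\ge2$ public vertices, with a length in $\{1,\dots,M\}$. For every integer $t\ge1$, an $\varepsilon$-DP algorithm outputs $\hat d$ such that, with probability at least $1-\beta$,*
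$$\mathrm{dist}_P(u,v)\le\hat d(u,v)\le(2t-1)\,\mathrm{dist}_S(u,v)\qquad\text{for all }u\ne v,$$
*where $S$ omits $O\big(N^{1+1/t}\log^3(NM/\beta)/\varepsilon\big)$ edges.*

Both corollaries are proved in Appendix C.

## 7 Conclusion

Every monotone problem with a short sketch has a private trimmed solution with the same approximation factor. For constraint systems, a short sketch is also necessary. The John ellipsoid needs no goodness assumption, and under pure DP its cost is $\tilde\Theta(d^2/\varepsilon)$ discarded constraints at constant accuracy.

Three questions remain open. The first is which sketches admit a polynomial-time version of Algorithm 1. The second is whether general monotone problems need the extra factor $\log|Q|$ in Theorem 1.2. The third is whether the dependence on $|Q|$ disappears when the sketch is already correct on all queries at once.

## Appendix A: Proofs for the John Ellipsoid Algorithm

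### A.1 One Round

Let $\psi(A)=\frac12\|A\|_F^2$. On $\mathcal Y$ we have $\psi\le d/(2\xi)$. Since $|u^\top Au|\le\|A\|_F$ for unit $u$, the function $\psi$ is $1$-strongly convex in our coordinates. Each $F_t(D)$ lies in $\mathcal Y$, because $\mathrm{tr}A_t(D)\le d$.

The spectral norm of a symmetric matrix is at most twice its largest coordinate in absolute value. Theorem 3.1 and a union bound therefore give the following with probability at least $1-\beta$. In every round,
$$\|\hat A_t-\bar A_t\|\le\xi,\qquad\bar A_t=\mathbb E_{S\sim\sigma_t}F_t(P_S), \tag{3}$$
where $\sigma_t$ is supported on sets that omit at most
$$k_0=O\big(d(d+\log(L/\beta))L/(\varepsilon\xi^3)\big)$$
indices. We assume (3) from now on.

**Lemma A.1.** *At most $k_0/\xi$ indices satisfy $x_ix_i^\top\preceq\Phi_t$ but not $x_ix_i^\top\preceq\Phi_{t+1}$. Moreover, $\Phi_{t+1}\preceq c\,\Sigma(\mu_t)+2c\xi\,\Phi_t$ for some weights $\mu_t\ge0$ of total mass at most $d$.*

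*Proof.* Suppose $x_ix_i^\top\preceq\Phi_t$, so that $w=\Phi_t^{-1/2}x_i$ has norm at most $1$. Let $S$ contain $i$, and write $A=A_t(P_S)$ and $\tilde A=F_t(P_S)$. By Fact 2.1, $w$ lies in the range of $A$ and $w^\top A^+w\le1$, where $A^+$ is the pseudoinverse.

Capping the eigenvalues preserves the range and gives $\tilde A^+\preceq A^++\xi I$. Hence $w^\top\tilde A^+w\le1+\xi$, that is, $ww^\top\preceq(1+\xi)\tilde A$.

If $\sigma_t$ omits $i$ with probability at most $\xi$, averaging over $S$ and using (3) gives
$$ww^\top\preceq c\,\bar A_t\preceq c\,(\hat A_t+\xi I).$$
This says that $x_ix_i^\top\preceq\Phi_{t+1}$. At most $k_0/\xi$ indices are omitted with larger probability.

For the second claim, (3) gives $\hat A_t+\xi I\preceq\mathbb E_{\sigma_t}A_t(P_S)+2\xi I$. Each matrix $\Phi_t^{1/2}A_t(P_S)\Phi_t^{1/2}$ equals $\Sigma(\mu^S)$ for weights $\mu^S$ of total mass at most $d$. Take $\mu_t=\mathbb E_{\sigma_t}\mu^S$. ∎

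### A.2 Proof of Theorem 5.1

Every $\Phi_t$ is positive definite because $\hat A_t\succeq0$. All indices satisfy $x_ix_i^\top\preceq\Phi_0$, and at most $Lk_0/\xi$ lose this property over the $L$ rounds. This proves part 1.

Unrolling Lemma A.1 gives weights $\mu$ of total mass at most $d$ with
$$\Phi_L\preceq\frac c{1-2c\xi}\,\Sigma(\mu)+(2c\xi)^LI .$$
Since $\xi\le0.1$, we have $2c\xi\le1/2$ and $c/(1-2c\xi)\le(1+\xi)/(1-3.2\xi)\le1+\gamma$. This proves part 2.

Let $S$ be the set of indices that satisfy part 1. For $u\in E$ and $i\in S$, we have $\langle x_i,u\rangle^2\le u^\top\Phi u\le1$, so $E\subseteq K_S$. For $u\in K_P\subseteq r^{-1}\mathbb B$, part 2 gives $u^\top\Phi u\le(1+\gamma)d+\gamma\le(1+2\gamma)d$.

Finally, write $E^*=\{u:u^\top M^{-1}u\le1\}$. Then $x_i^\top Mx_i\le1$ for all $i$, and $M\preceq r^{-2}I$. Part 2 gives $\mathrm{tr}(\Phi M)\le(1+2\gamma)d$. By the AM–GM inequality,
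$$\frac{\mathrm{vol}(E^*)}{\mathrm{vol}(E)}=\sqrt{\det(\Phi M)}\le(1+2\gamma)^{d/2}.\qquad∎$$

## Appendix B: Proofs of the Lower Bounds

### B.1 Private Algorithms Yield Sketches

We prove part 1 of Theorem 4.3. Let $\ell=40k$, and say that $\hat f$ *covers* $x$ if $g_x\le\hat f$. Fix a nonempty dataset $P$ with at most $n$ records, and a nonempty part $U$ of it. Call $\hat f$ *helpful for $U$* if $\hat f\le\alpha f_P$ and $\hat f$ covers more than half of $U$.

Run the private algorithm on $X_1,\dots,X_\ell$, drawn independently and uniformly from $U$. The expected fraction of the $X_i$ left uncovered is at most $k/\ell+\beta=1/20$.

Let $X$ be a fresh sample from $U$. Replacing $X_i$ by $X$ changes probabilities by a factor of at most $e$. Averaging over $i$ shows that $X$ is uncovered with probability at most $e/20$. By Markov's inequality, at least half of $U$ is uncovered with probability at most $e/10$. The bound $\hat f\le\alpha f_P$ fails with probability at most $1/40$. So the output is helpful with probability at least $1/2$.

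Let $\pi$ be the output distribution on one fixed input of size $\ell$. Every input of that size is within $\ell$ replacements of it. A draw from $\pi$ is therefore helpful for $U$ with probability at least $e^{-\varepsilon\ell}/2$.

Take $R=\lceil\log_2(n+1)\rceil$ independent draws from $\pi$. At each draw, let $U$ be the records not yet covered, or all of $P$ if there are none. With probability at least $p=(e^{-\varepsilon\ell}/2)^R$, every draw is helpful. In that case their pointwise maximum lies between $f_P$ and $\alpha f_P$.

The seed of the sketch is a list of $\lceil3/p\rceil$ independent such maxima. With probability at least $1-e^{-3}>0.9$ the list contains a valid one, and the encoder sends its index. One further message denotes the empty dataset. The message length is $O(\log(1/p))=O((1+\varepsilon k)\log n)$. ∎

### B.2 A Packing Lemma

The remaining bounds use a standard packing argument. Let $N\ge16$ and $t=\lfloor\ln(N/5)/\varepsilon\rfloor$, so that $t=\Omega(\log N/\varepsilon)$. Suppose we have records $x_{j,b}$ for $j\in[h]$ and $b\in[N]$. For $z\in[N]^h$, let $P_z$ contain $t$ copies of $x_{j,z_j}$ for each $j$, together with any fixed additional records. We call these $t$ copies *block $j$*.

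**Lemma B.1.** *No $\varepsilon$-DP algorithm recovers at least half of the entries of $z$ from $P_z$ with probability at least $1/2$ for every $z$.*

*Proof.* Let $z$ be uniform. If block $j$ is replaced by fixed records, the guess for $z_j$ is correct with probability at most $1/N$. On $P_z$ it is therefore correct with probability at most $e^{\varepsilon t}/N\le1/5$. The expected fraction of correct guesses is at most $1/5$, which is less than $1/4$. ∎

Discarding $k$ records removes at most $k/t$ whole blocks. So if $z_j$ can be decoded from the output whenever block $j$ retains a record, then
$$k>ht/2=\Omega(h\log N/\varepsilon).$$

### B.3 Applications of the Packing Lemma

*Theorem 4.3, part 2.* Both the records and the queries are pairs in $[h]\times[N]$. Let $g_{(j,b)}(j',b')=1$ if $j'=j$ and $b'\ne b$, and let it be $0$ otherwise.

For each $j$, the sketch uses two bits to state whether zero, one or several values $b$ occur. If exactly one occurs, it adds a random four-bit hash of that value. Each query is then answered exactly with probability at least $15/16$.

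If block $j$ retains a record, then $z_j$ is the unique $b$ with $\hat f(j,b)=0$. Since $\log|Q|\le2\log N$, the bound follows.

*Theorem 4.3, part 3.* Let $\mathcal Y=\{y\ge0:\sum_by_{j,b}\le3\eta\ \forall j\}$ and $\psi(y)=\frac12\|y\|_2^2$, so that $\psi\le5\eta^2h$. Put $F(P)_{j,b}=3\eta$ if $b$ is the only value that occurs with $j$, and $0$ otherwise.

Suppose block $j$ retains a record with probability greater than $2/3$ under $\sigma$. Then $z_j$ is the unique $b$ with $\hat y_{j,b}>\eta$. At most $3k/t$ blocks fail this condition, so Lemma B.1 gives $k>ht/6$.

*Theorem 1.4.* Let $d\ge8$, $h=\lfloor d/2\rfloor$ and $N=2^h$. For $b\in\{0,1\}^h$, put $x_{j,b}=(e_j,b)/\sqrt d$, padded with a zero if $d$ is odd. Add the fixed records $se_1,\dots,se_d$ with $s=1/(2d^{3/2})$. All records have norm at most $1$, and $K_P\subseteq2d^2\mathbb B$.

We only use the weak guarantee $E\subseteq K_S$ and $K_P\subseteq dE$. If block $j$ retains a record, then $|\langle x_{j,z_j},\cdot\rangle|\le1$ on $E$.

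Now suppose $b$ differs from $z_j$ in coordinate $l$, and let
$$u=s^{-1}\big(-z_1(l),\dots,-z_h(l),\,e_l\big).$$
This vector is orthogonal to every $x_{i,z_i}$, and its entries are at most $1/s$ in absolute value. Hence $u\in K_P$ and $u/d\in E$. But $|\langle x_{j,b},u/d\rangle|=2$. So $E$ determines $z_j$, and $k=\Omega(d^2/\varepsilon)$.

*Corollary 6.1.* For small $\gamma$, there are $\Omega_d(\gamma^{-(d-1)/2})$ unit vectors whose pairwise inner products are at most $1/(1+2\gamma)$ in absolute value. Arrange them into $h$ groups of $N=16$, and add the fixed records $e_i/2$.

If one of these vectors $v$ is absent from the data, then $(1+2\gamma)v\in K_P$, so $\langle v,\cdot\rangle$ exceeds $1$ on $\hat K$. If $v$ is retained, it does not. So $\hat K$ determines $z_j$ for every block that retains a record. ∎

## Appendix C: Proofs for the Extensions

### C.1 Proof of Corollary 6.1

Let $Q$ be a $\gamma r$-net of the unit sphere, so that $\log|Q|=O(d\log(3/(\gamma r)))$. Use the constraint system $g_x(u)=\max(r,|\langle x,u\rangle|)$. On inputs with $K_P\subseteq r^{-1}\mathbb B$, the function $f_P$ is the norm of $K_P$ restricted to $Q$. We round all estimates up to powers of $1+\gamma$ in the relevant range. This costs a factor $1+\gamma$ and gives $|V|=O(\gamma^{-1}\log(2d/r))$.

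Suppose $f_S\le\hat f\le\alpha f_P$ on $Q$. For a unit vector $u$ with nearest net point $q$, set $\nu(u)=\hat f(q)+\gamma r$. Since $\|x_i\|\le1$,
$$\max_{i\in S}|\langle x_i,u\rangle|\le\nu(u)\le\alpha(1+2\gamma)\max_{i\in[n]}|\langle x_i,u\rangle| .$$
Let $\hat K$ be the closed convex hull of the points $\pm u/\nu(u)$. Then $\hat K\subseteq K_S$ and $K_P\subseteq\alpha(1+2\gamma)\hat K$. By Theorem 1.2, it remains to give the two sketches.

*Part 1.* Take $\gamma=1$. Following Barvinok (2003), map $x$ to $x^{\otimes p}$ in the space of symmetric tensors, which has dimension $D=\binom{d+p-1}p$. Let $\Sigma$ be John's matrix of the mapped records. For a unit vector $u$, put
$$w=\max_i|\langle x_i,u\rangle|,\qquad Y=\|\Sigma^{1/2}u^{\otimes p}\|.$$
Fact 2.1 gives $w^p\le Y\le\sqrt D\,w^p$.

As in Alon et al. (1999), store $\Sigma^{1/2}s$ for a constant number of random sign vectors $s$. Let $Z$ be the root mean square of their inner products with $u^{\otimes p}$. By Chebyshev's inequality, $Z\in[Y/2,2Y]$ with probability at least $0.9$.

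Each stored vector has norm at most $D$. Rounding it to within $r^p$ takes $O(Dp\log(d/r))$ bits and gives $\tilde Z$ with $|\tilde Z-Z|\le r^p$. With $f=\max(r,w)$, we get
$$f^p\le2\tilde Z+3r^p\le9\sqrt D\,f^p .$$
The $p$-th root of the middle term is the estimate. Its factor is at most $9D^{1/(2p)}=O(\sqrt{d/p})$.

*Part 2.* For a nonempty dataset, $f_P$ is the support function of $C=\mathrm{conv}(\{\pm x_i\}\cup r\mathbb B)$. By John's theorem there is a matrix $T$ with $\mathbb B\subseteq TC\subseteq\sqrt d\,\mathbb B$, and necessarily $\|T\|\le\sqrt d/r$. Round its entries to multiples of $1/(2d)$. The result $T'$ takes $O(d^2\log(d/r))$ bits and satisfies $\frac12\mathbb B\subseteq T'C\subseteq2\sqrt d\,\mathbb B$.

Bronshtein (1976) showed that the convex subsets of a fixed ball have a $\gamma$-net in the Hausdorff metric of size $\exp(O_d(\gamma^{-(d-1)/2}))$. The matrix $T'$ and the net point nearest to $T'C$ determine $f_P$ within a factor $1+O(\gamma)$. Rescaling $\gamma$ by a constant completes the proof. ∎

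### C.2 Proof of Corollary 6.2

Let $f_P(u,v)=1/\mathrm{dist}_P(u,v)$ for $u\ne v$, with $1/\infty=0$. This problem is monotone.

Every weighted graph on $N$ vertices has a subgraph $H$ with $O(N^{1+1/t})$ edges in which distances grow by a factor of at most $2t-1$ (Althöfer et al., 1993). The sketch stores $H$ in $O(N^{1+1/t}\log(NM))$ bits and returns $(2t-1)/\mathrm{dist}_H(u,v)$. This is a $(2t-1)$-sketch with $|Q|\le N^2$ and $|V|\le NM+1$. Apply Theorem 1.2 and output $\hat d=(2t-1)/\hat f$. ∎
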